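# Solution-Dependent Adaptivity in Total Variation Denoising: Near-Minimax Rates for Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract** In the quasi-variational approach of Lenzen, Becker, Lellmann, Petra and Schnörr, an anisotropic total variation regularizer is steered by the structure tensor of the unknown solution instead of that of the noisy data. We prove that this choice can improve the rate of convergence. We consider periodic, piecewise constant planar images with separated closed edges of class $C^s$, $2\le s\le 3$, observed on a sufficiently fine pixel grid in Gaussian white noise of small level $\varepsilon$. For rectangular constraint sets with explicit parameters, and with high probability, every solution of the quasi-variational inequality has squared error at most $(\varepsilon\log^5(1/\varepsilon))^{2s/(s+1)}$. This is the minimax rate up to the logarithm. The fixed point iteration reaches the same accuracy from any initialization in $o(\log(1/\varepsilon))$ steps. For $s>2$, this rate is missed by a power of $\varepsilon$ whenever the constraint sets, of whatever symmetric convex shape, depend in a polynomially stable way on the data smoothed at a scale $\varepsilon^\gamma$ with $\gamma<2s/(s+1)$.

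**Keywords** Quasi-variational inequalities · anisotropic total variation · structure tensor · solution-dependent adaptivity · minimax rates

## 1 Introduction

Smoothing along edges rather than across them is a basic principle of image restoration [22]. For total variation (TV) denoising [19], it is implemented by replacing the balls in the dual problem with rectangles, parallelograms or ellipses that are aligned with the edges [4, 11, 20]. The edges are unknown, and their orientation is commonly read off the structure tensor of the smoothed data. This is *data-dependent* adaptivity.

Lenzen, Becker, Lellmann, Petra and Schnörr [15] proposed to use the structure tensor of the denoised image instead. This *solution-dependent* adaptivity turns a convex problem into a quasi-variational inequality (QVI). The expected benefit is better edge information, and the experiments in [15, 16] support this expectation. The theory in [15–17], however, concerns existence, uniqueness and computation. It does not say whether a solution is close to the true image, or whether it is better than the data-dependent estimate.

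We answer both questions for periodic, piecewise constant planar images with separated $C^s$ edges, $2\le s\le3$. The noise level $\varepsilon$ tends to zero, and the pixels are fine enough not to limit the accuracy. The minimax squared error is then of order $\varepsilon^{\kappa}$, where $\kappa=2s/(s+1)$.

- For rectangular constraint sets with suitably tuned parameters, *every* solution of the QVI attains this rate up to a logarithmic factor. So does the fixed point iteration, from any starting point (Theorem 1). We neither assume nor prove uniqueness.
- For $s>2$, the rate is out of reach for constraint sets of *any* symmetric convex shape that are computed stably from the data smoothed at a scale $\varepsilon^\gamma$, $\gamma<\kappa$ (Theorem 2). The range of $\gamma$ includes every scale at which the smoothed noise has bounded variance.

A heuristic explains the exponent. Orientations with error $\theta$ allow an edge to be located with error $\delta\approx\varepsilon\theta^{1/2}$, cf. [18, Cor. 3]. Conversely, the structure tensor at scale $\sigma$ of an image with edge error $\delta$ has orientation error $\theta\approx\delta/\sigma+\sigma^{s-1}$. A fixed point must satisfy both relations, and for the best $\sigma$ this gives $\delta\approx\varepsilon^\kappa$. A proof has to deal with the dependence of the regularizer on the noise, and it has to exclude wrong edges that sustain themselves.

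Section 2 sets up the problem. Section 3 contains the upper bound and a discussion of prior work, and Section 4 contains the lower bound. Section 5 verifies the assumptions for concrete constraint sets and compares the two kinds of adaptivity. Two technical lemmas are proved in the appendix.

## 2 Problem

### 2.1 Images and Noise

Let $\Omega=\mathbb R^2/\mathbb Z^2$. Functions on $\Omega$ are identified with their periodic extensions. We fix $s\in[2,3]$ and $M\ge10$, and put $\kappa:=2s/(s+1)$.

**Definition 1** The class $\mathcal F$ consists of all $u^*:\Omega\to[-M,M]$ that are locally constant outside a nonempty finite union $\Gamma$ of disjoint simple closed $C^2$ curves, such that:

- (i) the periodic extension of $\Gamma$ has reach at least $1/M$, that is, points at distance less than $1/M$ from it have a unique nearest point on it;
- (ii) on each curve, the signed curvatures at two points at arc length distance $t$ differ by at most $2Mt^{s-2}$;
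- (iii) the jump of $u^*$ across each curve has modulus at least $1/M$.

By (i), the curvature, the length of $\Gamma$, the number of curves and the number of gray values are bounded in terms of $M$.

Let $X_h\subset L^2(\Omega)$ be the space of functions that are constant on the pixels of a regular grid of width $h$, and let $\Pi_h$ be the orthogonal projection onto $X_h$. We observe

$$f=\Pi_hu^*+\xi,\qquad \varepsilon^M\le h\le\varepsilon^{\kappa},\tag{1}$$

where $\xi/\varepsilon$ is a standard Gaussian vector in $X_h$. Thus the pixel values of $\xi$ are independent with standard deviation $\varepsilon/h$.

We write $L:=\log(1/\varepsilon)$. Positive constants $c,C$ depend only on $s$, $M$ and the fixed quantities in Assumptions 1 and 2 below. Throughout, $\varepsilon$ is smaller than a constant of the same kind.

### 2.2 Fixed Constraint Sets

We describe a field of local constraint sets $\mathcal D_{loc}(x)\subset\mathbb R^2$ by its support function $\phi(x,\cdot)$. We call $\phi$ *admissible* if it is continuous and each $\phi(x,\cdot)$ is a norm. For $u\in BV(\Omega)\subset L^2(\Omega)$ let

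$$R_\phi(u):=\int_\Omega\phi\Big(x,\frac{Du}{|Du|}\Big)\,d|Du|,\qquad S_\phi f:=\operatorname*{argmin}_u\Big\{\frac12\|u-f\|_2^2+R_\phi(u)\Big\}.\tag{2}$$

The minimizer exists and is unique. In contrast to [15], the regularizer is not discretized. For a set $E$ of finite perimeter $\operatorname{Per}E$, we denote its reduced boundary by $\partial E$ and its outer normal by $\nu$, and we write $R_\phi(E):=R_\phi(1_E)$. The following facts are standard, see [1, 2, 6].

**Lemma 1** *Let $\phi,\phi'$ be admissible and at least $a_0>0$ on unit vectors, and let $u=S_\phi f$.*

*(i) For a.e. $t$, the set $E_t=\{u>t\}$ satisfies $R_\phi(E_t)\le R_\phi(F)+\langle f-t,1_{E_t}-1_F\rangle$ for all $F$ of finite perimeter.*

*(ii) If $f\le f'+b$ for a constant $b$, then $S_\phi f\le S_\phi f'+b$.*

*(iii) We have $\|u\|_2\le\|f\|_2$, $\ 2a_0|Du|(\Omega)\le\|f\|_2^2$, and*

$$\|S_\phi f-S_{\phi'}f\|_2^2\le a_0^{-1}\|f\|_2^2\sup_{x,\,|\nu|=1}|\phi(x,\nu)-\phi'(x,\nu)|.$$

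*Proof* (i) Optimality means $\langle f-u,w\rangle\le R_\phi(w)$ for all $w$, with equality for $w=u$. By the coarea formula, equality holds for $w=1_{E_t}$ and a.e. $t$. Subtract the inequality for $1_F$ and use $(u-t)(1_{E_t}-1_F)\ge0$.

(ii) Since $S_\phi$ commutes with adding constants, let $b=0$ and $u'=S_\phi f'$. Replacing $(u,u')$ by $(\min(u,u'),\max(u,u'))$ does not increase the sum of the two energies. Uniqueness gives $u\le u'$.

(iii) The first bound follows from $\langle f-u,u\rangle\ge0$, and the second by comparison with $0$. For $u'=S_{\phi'}f$, strong convexity gives $\|u-u'\|_2^2\le (R_\phi-R_{\phi'})(u')-(R_\phi-R_{\phi'})(u)$, which implies the third. $\square$

### 2.3 Adaptive Constraint Sets

Let $K_\sigma$ be the Gaussian kernel with standard deviation $\sigma$, with $K_0$ the Dirac mass, and put $v_\sigma:=K_\sigma*v$. We use the normalized structure tensor

$$J(v):=\sigma^2K_\rho*(\nabla v_\sigma\nabla v_\sigma^\top).\tag{3}$$

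For a positive semi-definite matrix $J$ with eigenvalues $\lambda_1\ge\lambda_2$, let $\operatorname{coh}J:=\lambda_1-\lambda_2$, and let $r$ be a unit eigenvector for $\lambda_1$.

A *steering rule* assigns to each such $J$ a constraint set with support function $\varphi(J,\cdot)$. We put $\phi_v(x,\cdot):=\varphi(J(v)(x),\cdot)$ and

$$S(v):=S_{\phi_v}f.$$

The data-dependent estimate is $S(f)$. The solution-dependent estimates are the fixed points $u=S(u)$. With $\mathcal C(v):=\{q\in L^2:\langle q,w\rangle\le R_{\phi_v}(w)\ \forall w\in BV\}$, they are the solutions of the QVI

$$f-u\in\mathcal C(u),\qquad\langle u,f-u-q\rangle\ge0\quad\forall q\in\mathcal C(u).\tag{4}$$

## 3 Solution-Dependent Adaptivity

### 3.1 Existence and Accuracy of Solutions

**Assumption 1**

(i) The parameters are

$$\sigma=(\varepsilon L^5)^{2/(s+1)},\qquad0\le\rho\le M\sigma,\qquad\alpha=\sigma^{s-1}L^{-3},\qquad\beta=\sigma L^{-2}.\tag{5}$$

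(ii) The edge indicator $g:[0,\infty)\to[0,1]$ is a fixed Lipschitz function with $g(0)=0$ and $g=1$ on $[1/(20M^3),\infty)$.

(iii) The function $\varphi$ is continuous and each $\varphi(J,\cdot)$ is a norm. For unit vectors $\nu$, and with $g=g(\operatorname{coh}J)$,

$$\alpha+\tfrac16\beta\,\omega(J,\nu)\le\varphi(J,\nu)\le\alpha+6\beta\,\omega(J,\nu),\qquad\omega(J,\nu):=g\,|r^\perp\cdot\nu|+1-g.\tag{6}$$

Condition (6) describes a set that resembles a rectangle with half sides $\alpha\ll\beta$ at detected edges, and a ball of radius $\beta$ elsewhere. It is verified in Sect. 5.1.

> **Algorithm 1: Inexact fixed point iteration**
>
> **Input:** any $u^0\in L^2(\Omega)$, which may depend on $f$.
>
> **for** $k\ge0$ **do** choose $u^{k+1}$ with $\|u^{k+1}-S(u^k)\|_2\le\varepsilon^2$.

**Theorem 1** *Let $2\le s\le3$, let $u^*\in\mathcal F$, let $f$ be given by (1), and let Assumption 1 hold. Then (4) has a solution. If $\varepsilon\le\varepsilon_0(s,M,g)$, then with probability at least $1-h^4$ the bound*

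$$\|u-u^*\|_2^2\le(\varepsilon L^5)^{2s/(s+1)}\tag{7}$$

*holds simultaneously for all solutions $u$ of (4) and for all iterates $u=u^k$ of Algorithm 1 with $k\ge2L/\log L$. Moreover, any measurable choice of a solution satisfies $\mathbb E\|u-u^*\|_2^2\le2(\varepsilon L^5)^{2s/(s+1)}$.*

No estimator has worst-case risk below $c\varepsilon^{2s/(s+1)}$ on $\mathcal F$, see Remark 1.

### 3.2 Prior Work

- Existence for the discrete QVI is proved in [15], and existence in the continuum in [16]. Uniqueness and convergence of an algorithm are obtained in [17] under a contraction condition that is independent of the image size. Our existence proof is the usual Schauder argument. The new statement is the error bound.
- Standard TV denoising has squared error of order $\varepsilon$, up to logarithms, on images of bounded variation [13]. Curvelet thresholding attains $\varepsilon^{4/3}$, up to logarithms, for $C^2$ edges [5]. For $s=3$, the exponent in (7) is $3/2$.
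- The minimax rate is classical. It is attained, at least up to logarithms, by estimators that fit edge curves or select among geometries [9, 14]. Theorem 1 obtains it from a local, first-order variational filter. Arias-Castro and Donoho [3] pointed out the difficulty of such an analysis for nonlinear PDE-type filters.
- The closest statistical result known to us is that of Maleki, Narayan and Baraniuk [18]. They prove the rate $\varepsilon^{4/3}$, up to logarithms, for anisotropic nonlocal means, with orientations given by an oracle or by a search over angles. Their variant steered by the gradients of a pilot estimate is studied experimentally. The idea of alternately improving an estimate and the directions that steer it also underlies the structure-adaptive method of [12].

### 3.3 One Step of the Iteration

Let $d_0:=1/(2M)$ and $U:=\{x:\operatorname{dist}(x,\Gamma)<d_0\}$. For $x\in U$, let $\bar x$ be its nearest point on $\Gamma$, and let $n(x):=n(\bar x)$ be a continuous unit normal. Put

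$$\chi:=\big(1-\operatorname{dist}(\cdot,\Gamma)/d_0\big)_+,\qquad T:=\chi\,n^\perp.$$

The fields $\chi n$ and $T$, extended by zero, have Lipschitz constant at most $C$, and $T\cdot Du^*=0$.

We measure the quality of an image $v\in L^2(\Omega)$ as a source of orientations by

$$\mathcal E(v):=\inf\Big\{\frac{\|w_1\|_1}{\sigma}+\int_\Omega|T\cdot Dw_2|\ :\ v-u^*=w_1+w_2,\ w_2\in BV,\ \|w_2\|_\infty\le\sigma\Big\},\tag{8}$$

and we set $e(v):=\max\{\mathcal E(v),\sigma^{s-1}\}$. Errors of small amplitude are thus charged only for their variation along the true edges. Note that $\mathcal E(u^*)=0$ and

$$\mathcal E(v)\le\mathcal E(v')+\sigma^{-1}\|v-v'\|_1.\tag{9}$$

**Proposition 1** *Under the assumptions of Theorem 1, with probability at least $1-h^4$, every $v\in L^2(\Omega)$ satisfies*

$$\|S(v)\|_\infty\le M+1,\qquad\mathcal E(S(v))\le\frac CL\,e(v),\qquad\|S(v)-u^*\|_2^2\le C\beta\,e(v).\tag{10}$$

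The proof rests on two lemmas, which are proved in the appendix. The first bounds the noise in terms of the true geometry only. This is why $v$ may depend on the noise in any way.

**Lemma 2** *There is a constant $C_0$ such that, for $\tau:=C_0\varepsilon L^{3/2}$, the following holds with probability at least $1-h^4$. For all $w\in BV(\Omega)$ and all $b\in[\tau,1]$,*

$$|\langle\xi,w\rangle|\le\tau\big(|Dw|(\Omega)+\|w\|_1\big),\tag{11}$$

$$|\langle\xi,w\rangle|\le b\Big(\int|T\cdot Dw|+\|w\|_1\Big)+\int\Big(\frac{\tau^2}{b}\chi+\tau(1-\chi)\Big)\,d|Dw|.\tag{12}$$

**Lemma 3** *Let $v\in L^2(\Omega)$, and write $\omega(x,\nu):=\omega(J(v)(x),\nu)$. There is a Lipschitz function $\vartheta:\Gamma\to(0,1]$ with*

$$\int_\Gamma\vartheta\le Ce(v),\qquad\vartheta_{\max}:=\max_\Gamma\vartheta\le Ce(v)/\sigma,\tag{13}$$

*such that for all $y\in\Gamma$, $x\in U$ and unit vectors $\nu$,*

$$\omega(y,n(y))\le\vartheta(y),\qquad|T(x)\cdot\nu|\le\omega(x,\nu)+\vartheta(\bar x).\tag{14}$$

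*Proof of Proposition 1* We work on the event of Lemma 2 and write $u=S(v)$, $\phi=\phi_v$ and $e=e(v)$. From (1), (5) and $2\le s\le3$ we obtain $\alpha\ge\varepsilon L^2$ and $\tau^2=C_0^2\sigma^{s+1}L^{-7}$, and hence

$$2\tau\le\alpha\le\frac\beta L,\qquad\frac{\beta^2}\alpha\le\frac1L,\qquad\frac{\tau^2}\beta+h\le\beta\sigma^{s-1}\le\beta e,\qquad\frac{\tau^2}{\alpha\sigma}\le\beta.\tag{15}$$

Let $E_t=\{u>t\}$, $F_t=\{u^*>t\}$ and

$$I_t:=\int_{E_t\triangle F_t}|u^*-t|\,dx,\qquad\text{so that}\qquad\frac12\|u-u^*\|_2^2=\int_{\mathbb R}I_t\,dt.$$

All statements about levels are meant for a.e. $t$.

*Step 1: Boundedness.* For $t>M+1$, Lemma 1(i) with $F=\emptyset$ and (11) give

$$\alpha\operatorname{Per}E_t\le-|E_t|+\tau(\operatorname{Per}E_t+|E_t|).$$

Hence $|E_t|=0$. Levels $t<-M-1$ are treated in the same way with $F=\Omega$. This proves the first bound in (10). From now on $|t|\le M+1$, and we drop the index of $E_t$ and $F_t$.

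*Step 2: An estimate for all levels.* The boundary of $F$ is a union of curves of $\Gamma$. By (6), (13) and (14), $R_\phi(F)\le\alpha\operatorname{Per}F+C\beta e$. Also $\|\Pi_hu^*-u^*\|_1\le Ch\le C\beta e$. Lemma 1(i) therefore yields

$$I_t+R_\phi(E)-\langle\xi,1_E-1_F\rangle\le\alpha\operatorname{Per}F+C\beta e.\tag{16}$$

Using (11), the lower bound in (6) and $\tau\le\alpha/2$, we find

$$I_t+\frac\alpha2\operatorname{Per}E+\frac\beta6\int_{\partial E}\omega(x,\nu)\le C(\alpha+\beta e).\tag{17}$$

Together with (14) and $\vartheta_{\max}\le\min\{1,Ce/\sigma\}$, this implies

$$\int_{\partial E}|T\cdot\nu|\le\int_{\partial E}\omega(x,\nu)+\vartheta_{\max}\operatorname{Per}E\le C\Big(\frac\alpha\beta+\frac e\sigma+\frac{\beta e}\alpha\Big).\tag{18}$$

*Step 3: Levels away from the gray values.* We now cancel the term $\alpha\operatorname{Per}F$ in (16) by a calibration, a device familiar from non-adaptive TV denoising [7]. Put

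$$b:=\min\Big\{\frac\beta6,\frac{\alpha}{2\vartheta_{\max}}\Big\},\qquad a:=\frac{\tau^2}b.$$

Then $b\ge\alpha/2\ge\tau$, so (12) applies and $a\le\tau\le\alpha/2$. By (13) and (15),

$$a\le\frac{6\tau^2}\beta+\frac{C\tau^2e}{\alpha\sigma}\le C\beta e.\tag{19}$$

Define

$$z(x):=\pm\big(\alpha-a-b\vartheta(\bar x)\big)\chi(x)\,n(x)$$

on the components of $U$ that meet $\partial F$, where the sign makes $\pm n$ the outer normal of $F$. Let $z:=0$ elsewhere. The bracket lies in $[0,\alpha]$ and is constant along normal lines. Hence $z$ is Lipschitz and $|\operatorname{div}z|\le C\alpha$, regardless of the Lipschitz constant of $\vartheta$.

We claim that for all $x$ and all unit vectors $\nu$,

$$\phi(x,\nu)-b|T\cdot\nu|-a\chi-\tau(1-\chi)\ge|z(x)|.\tag{20}$$

Outside $U$ this follows from $\phi\ge\alpha\ge\tau$. In $U$, by (6), (14) and $b\le\beta/6$, the left side is at least

$$\chi\big(\alpha-a-b\vartheta(\bar x)\big)+(1-\chi)\big(\alpha-\tau-b\vartheta(\bar x)\big).$$

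Both brackets are non-negative, which proves (20).

Apply (12) to $w=1_E-1_F$, and recall that $T\cdot D1_F=0$ and $\chi=1$ on $\partial F$. By (20) and the Gauss–Green formula,

$$\begin{aligned}R_\phi(E)-\langle\xi,1_E-1_F\rangle&\ge\int_{\partial E}z\cdot\nu-a\operatorname{Per}F-b|E\triangle F|\\&\ge\int_{\partial F}(\alpha-2a-b\vartheta)-C\beta|E\triangle F|.\end{aligned}$$

We insert this into (16) and use (13) and (19). This gives $I_t\le C\beta e+C_1\beta|E\triangle F|$ for a constant $C_1$.

Let $m(t)$ be the distance from $t$ to the set of gray values of $u^*$, and put

$$Y:=\{t:m(t)<2C_1\beta\},\qquad Y':=[-M-1,M+1]\setminus Y.$$

Since $I_t\ge m(t)|E\triangle F|$, we conclude that

$$m(t)\,|E_t\triangle F_t|\le I_t\le C\beta e\qquad(t\in Y').\tag{21}$$

*Step 4: Integration over the levels.* The number of gray values is bounded. Hence $|Y|\le C\beta\le\sigma$ and $\int_{Y'}dt/m(t)\le CL$. Write $u-u^*=w_1+w_2$ with

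$$w_1:=\int_{Y'}(1_{E_t}-1_{F_t})\,dt,\qquad w_2:=\int_Y(1_{E_t}-1_{F_t})\,dt.$$

Then $w_2\in BV$ and $\|w_2\|_\infty\le\sigma$. By (21), and by (18) and (15),

$$\frac{\|w_1\|_1}\sigma\le CL\frac{\beta e}\sigma=\frac{Ce}L,\qquad\int|T\cdot Dw_2|\le C\Big(\alpha+\frac{\beta e}\sigma+\frac{\beta^2e}\alpha\Big)\le\frac{Ce}L.$$

In the last step we also used $\alpha\le eL^{-3}$. This is the second bound in (10). Finally, (21) and (17) give

$$\int I_t\,dt\le C\beta e+C\beta(\alpha+\beta e)\le C\beta e,$$

which is the third. $\square$

### 3.4 Proof of Theorem 1

By Lemma 1, $S$ maps $L^2(\Omega)$ into the compact convex set

$$\{u:\|u\|_\infty\le\|f\|_\infty,\ 2\alpha|Du|(\Omega)\le\|f\|_2^2\}.$$

The map $v\mapsto J(v)$ is continuous from $L^2$ to $C^0$, so $S$ is continuous by Lemma 1(iii). Schauder's theorem provides a fixed point.

Now consider the event of Proposition 1, and let $u=S(u)$. By (9), $e(u)$ is finite, and by (10),

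$$e(u)\le\max\{\sigma^{s-1},Ce(u)/L\}.$$

For $L>C$ this forces $e(u)=\sigma^{s-1}$. Therefore $\|u-u^*\|_2^2\le C\sigma^sL^{-2}\le\sigma^s$, which is (7).

For Algorithm 1, (9) and the first bound in (10) give $e(u^1)\le C/\sigma$. Since $\varepsilon^2/\sigma\le\sigma^{s-1}/L$, we also have $\mathcal E(u^{k+1})\le Ce(u^k)/L$. By induction,

$$e(u^k)\le\max\big\{\sigma^{s-1},\,(C/L)^{k-1}C/\sigma\big\}.$$

As $\sigma^{-s}\le\exp(3L/2)$, it follows that $e(u^{k-1})=\sigma^{s-1}$ for $k\ge2L/\log L$. Then $\|u^k-u^*\|_2^2\le C\sigma^sL^{-2}+2\varepsilon^4\le\sigma^s$.

Finally, every solution satisfies $\|u-u^*\|_2\le2M+\|\xi\|_2$, and $\mathbb E\|\xi\|_2^4\le3(\varepsilon/h)^4$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\varepsilon^2\le\sigma^s$ to the expected squared error. $\square$

## 4 Data-Dependent Adaptivity

### 4.1 A Lower Bound

We now consider constraint sets that are computed from the smoothed data. The rule may be non-local, need not use a structure tensor, and may be tuned to $\varepsilon$, $h$ and $\mathcal F$.

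**Assumption 2** For each $\varepsilon$, an admissible function $\phi^f$ is assigned to every $f\in X_h$. There are $\gamma\in(0,\kappa)$ and an integer $A\ge1$, both independent of $\varepsilon$, such that for all $f,f'\in X_h$, all $x$ and all unit vectors $\nu$:

- (i) $\phi^f(x,\nu)\ge\varepsilon^A$;
- (ii) $|\phi^f(x,\nu)-\phi^{f'}(x,\nu)|\le\varepsilon^{-A}(1+\|f\|_2+\|f'\|_2)^A\,\|K_{\varepsilon^\gamma}*(f-f')\|_{C^A}$.

Some restriction of this kind is needed, because a solution of (4) is itself a function of the data. The noise in $K_{\varepsilon^\gamma}*f$ has standard deviation of order $\varepsilon^{1-\gamma}$. Since $\kappa>1$, the assumption admits smoothing so weak that the remaining noise far exceeds the image contrast.

**Theorem 2** *Let $2<s\le3$, let $f$ be given by (1), and let Assumption 2 hold. For $\varepsilon\le\varepsilon_0(s,M,A,\gamma)$, the estimator $\hat u(f):=S_{\phi^f}f$ satisfies*

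$$\sup_{u^*\in\mathcal F}\mathbb E\|\hat u(f)-u^*\|_2^2\ge c\,\varepsilon^{\kappa}\big(\varepsilon^{\kappa-\gamma}L\big)^{-\frac{s-2}{6s+3}}.\tag{22}$$

The proof uses pairs of images that differ by removing a small lens and adding a long, thin sliver. The full data reveal the sliver, but the constraint sets do not respond to it. For fixed constraint sets, adding the sliver can only raise the estimate, whereas the estimate ought to fall on the lens. That order preservation limits accuracy is familiar from Godunov's theorem on difference schemes [10]. The final averaging step is a variant of Assouad's method [21].

### 4.2 Proof of Theorem 2

*Step 1: A family of images.* Fix $B\in C_c^\infty((-\frac12,\frac12))$ with $0\le B\le1$ and $B=1$ on $[-\frac14,\frac14]$. For a small constant $c_1\le1/40$, define $N,\ell,a,\eta$ by

$$N:=\lceil L\varepsilon^{-\gamma}\rceil,\qquad\frac1\ell:=\big\lceil(N/\varepsilon^2)^{1/(2s+1)}\big\rceil,\qquad a:=c_1\ell^s,\qquad a\ell\eta^3=\frac{\varepsilon^2}{100}.\tag{23}$$

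Then $Na^2\ell\le c_1^2\varepsilon^2$. Both $Na$ and $\eta^3$ are at most $C(N\varepsilon^\kappa)^{(s+1)/(2s+1)}$, and $Nh\le N\varepsilon^\kappa$. Since $\gamma<\kappa$, we may assume

$$15Na\le\tfrac18,\qquad\eta\le\tfrac18,\qquad3Nh\le1.\tag{24}$$

Let $\Theta:=([-4,4]^3)^{1/\ell}$. For $\theta\in\Theta$, $0\le j<1/\ell$ and $|y|\le\frac12$, put

$$H_\theta(\ell(j+y)):=aB(y)(\theta_{j0}+\theta_{j1}y+\theta_{j2}y^2).$$

Let $u_\theta$ be the indicator function of $\{\frac14<x_2<\frac34+H_\theta(x_1)\}$. We have $|H_\theta^{(k)}|\le Cc_1\ell^{s-k}$ for $k\le3$, with an absolute constant $C$. Hence $u_\theta\in\mathcal F$ if $c_1$ is small enough.

For integers $i$ with $|i\eta|\le\frac18$, consider the vertical strips

$$\Sigma_{ij}:=\{x:|x_1/\ell-j-i\eta|<\eta/2\}.$$

They are disjoint, and there are at least $1/(8\ell\eta)$ of them. Define the local risks

$$\varrho_{ij}(\theta):=\mathbb E_\theta\|\hat u(f)-u_\theta\|^2_{L^2(\Sigma_{ij})}.$$

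Fix $i,j$ and $\theta\in\Theta$ with $\theta_j\in[-3,3]^3$. Let $\theta'\in\Theta$ arise by adding to $\theta_j$ the coefficients of the polynomial $(y-i\eta)^2-\eta^2$. Then

$$u_{\theta'}=u_\theta-1_G+1_{G'}.$$

The lens $G$ has area $\frac43a\ell\eta^3=\varepsilon^2/75$, and $Q:=G\cap\Sigma_{ij}$ has area at least $\varepsilon^2/200$. The sliver $G'$ lies over an interval of length $\ell$, and its vertical sections have length at most $a$.

*Step 2: Hiding the sliver from the constraint sets.* Let $\mathsf F_N$ be the Fejér kernel with Fourier coefficients $(1-|k|/N)_+$, and let $V:=2\mathsf F_{2N}-\mathsf F_N$. This trigonometric polynomial has degree less than $2N$, and its coefficients equal one for $|k|\le N$. Moreover, $|V|\le5N$ and $h\sum_{0\le k<1/h}|V(kh)|\le3$.

Put $q:=\Pi_h1_{G'}\ge0$ and

$$\tilde q(x):=h^2\sum_{z\in h\mathbb Z^2/\mathbb Z^2}V(z_1)V(z_2)\,q(x-z).$$

Then $\tilde q\in X_h$. The integral of $q$ over each vertical line is at most $a$. Therefore

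$$\|\tilde q\|_\infty\le15Na\le\tfrac18,\qquad\|\tilde q\|_1\le9a\ell,\qquad\|\tilde q\|_2\le12c_1\varepsilon.\tag{25}$$

Since $3Nh\le1$, the Fourier coefficients of $q-\tilde q$ vanish for $|k|_\infty\le N$. Consequently,

$$\|K_{\varepsilon^\gamma}*(q-\tilde q)\|_{C^A}\le C\sum_{|k|_\infty>N}|k|^A\exp(-2\pi^2\varepsilon^{2\gamma}|k|^2)\le\varepsilon^{-C}\exp(-L^2).\tag{26}$$

For $f\in X_h$ let $f':=f+q-\tilde q$. Then $f'\ge f-\frac18$, so Lemma 1(ii) gives $S_{\phi^f}f'\ge\hat u(f)-\frac18$. If $\|f\|_2\le\varepsilon^{-M}$, then Assumption 2, (26) and Lemma 1(iii) give

$$\|\hat u(f')-S_{\phi^f}f'\|_2^2\le\varepsilon^{-C}\exp(-L^2)\le|Q|/64.$$

Let $\Phi(f)$ be the mean value of $\hat u(f)$ over $Q$. We have shown that

$$\Phi(f')\ge\Phi(f)-\tfrac14\qquad\text{whenever }\|f\|_2\le\varepsilon^{-M}.\tag{27}$$

*Step 3: Two hypotheses.* If $f=\Pi_hu_\theta+\xi$, then

$$f'=\Pi_hu_{\theta'}+\xi+(\Pi_h1_G-\tilde q).$$

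By (25), the last bracket has norm at most $\varepsilon/\sqrt{75}+12c_1\varepsilon\le\varepsilon/2$. By Pinsker's inequality, the law of $f'$ is thus within total variation distance $\frac14$ of the law $\mathbb P_{\theta'}$ of the data for $u_{\theta'}$. Markov's inequality and (1) give $\mathbb P_\theta(\|f\|_2>\varepsilon^{-M})\le C\varepsilon^2\le\frac14$. Hence (27) implies

$$\mathbb P_\theta\big(\Phi\le\tfrac12\big)+\mathbb P_{\theta'}\big(\Phi\ge\tfrac14\big)\ge\tfrac12.$$

On $Q$ we have $u_\theta=1$ and $u_{\theta'}=0$. By Jensen's inequality,

$$\varrho_{ij}(\theta)+\varrho_{ij}(\theta')\ge|Q|/32\ge c\varepsilon^2.\tag{28}$$

*Step 4: Averaging.* For fixed $i,j$, the map $\theta\mapsto\theta'$ is a translation defined on a fraction $(3/4)^3$ of $\Theta$. By (28), the mean of $\varrho_{ij}$ over $\Theta$ is at least $c\varepsilon^2$. Summing over the strips, we obtain

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat u(f)-u_\theta\|_2^2\ge\frac{c\varepsilon^2}{\ell\eta}\ge c\,\varepsilon^{4/3}\ell^{(s-2)/3}\ge c\,\varepsilon^{4/3}\big(\varepsilon^{2+\gamma}/L\big)^{\frac{s-2}{6s+3}}.$$

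This is (22), because $\frac43+(2+\kappa)\frac{s-2}{6s+3}=\kappa$. $\square$

**Remark 1** The same family yields the classical minimax bound [14] for $\mathcal F$ and $2\le s\le3$. Take $1/\ell=\lceil\varepsilon^{-2/(s+1)}\rceil$, $a=c_1\ell^s$ and $\eta=\frac18$. Then $\|u_\theta-u_{\theta'}\|_2\le\varepsilon/2$ and $|Q|\ge c\varepsilon^2$. So Step 3 applies to every estimator, with $f'=f$, and Step 4 gives the lower bound $c\varepsilon^2/\ell\ge c\varepsilon^\kappa$.

## 5 Applications

### 5.1 Rectangular Constraint Sets

Let $\mathcal R(r,\alpha,\beta):=\{p:|r\cdot p|\le\alpha,\ |r^\perp\cdot p|\le\beta\}$ be the rectangle of [15, Sect. 5]. With $g=g(\operatorname{coh}J)$, we use the Minkowski combination

$$\mathcal D_{loc}(J):=g\,\mathcal R(r,\alpha,\beta)+(1-g)\,\overline{B_\beta(0)}.\tag{29}$$

This set does not depend on the sign of the eigenvector $r$.

**Proposition 2**

*(i) With the parameters and the edge indicator of Assumption 1(i)–(ii), the rule (29) satisfies Assumption 1(iii).*

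*(ii) Let $0<\gamma<\kappa$, $\varepsilon^\gamma\le\sigma\le1$ and $\rho\ge0$. Let $\alpha\le\beta$, and let $g:[0,\infty)\to[0,1]$ satisfy $g(0)=0$. Suppose that $1/\alpha$, $\beta$ and $\operatorname{Lip}g$ are bounded by a fixed power of $1/\varepsilon$. Then the data-dependent sets $\mathcal D_{loc}(J(f)(x))$ satisfy Assumption 2.*

*Proof* On unit vectors, the support function of (29) is

$$\varphi(J,\nu)=\beta+g\cdot\big(\alpha|r\cdot\nu|+\beta|r^\perp\cdot\nu|-\beta\big).$$

From $0\le1-|r\cdot\nu|\le|r^\perp\cdot\nu|$ we get $(\beta-\alpha)\omega\le\varphi-\alpha\le\beta\omega$. This gives $\varphi\ge\alpha$ in both cases, and (6) in case (i).

Up to a constant factor, the coherence and twice the angle of $r$ are polar coordinates of the trace-free part of $J$. The factor $g$ is Lipschitz in the radius and vanishes at the origin. The bracket is Lipschitz in the angle. Hence $\varphi$ is Lipschitz in $J$, with constant at most $C\beta\operatorname{Lip}g$. This completes the proof of (i).

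For (ii), it remains to observe that $\sigma^2\|\nabla f_\sigma\|_\infty\le C\|f\|_2$ and $\sigma\ge\varepsilon^\gamma$ imply

$$\|J(f)-J(f')\|_\infty\le C(\|f\|_2+\|f'\|_2)\,\|K_{\varepsilon^\gamma}*(f-f')\|_{C^1}.\qquad\square$$

**Remark 2** The rule [15, Eq. (51)] agrees with (29) where $g=1$, but interpolates differently. It uses $\mathcal R(\tilde r,g\alpha+(1-g)\beta,\beta)$ with a unit vector $\tilde r$ such that $|\tilde r-r|\le\pi(1-g)$. Its support function satisfies

$$(\beta-\alpha)\tilde\omega\le\varphi-\alpha\le\beta(1-g+|\tilde r^\perp\cdot\nu|)\le(2+\pi)\beta\omega,$$

where $\tilde\omega:=g|\tilde r^\perp\cdot\nu|+1-g\ge\omega/(1+\pi)$. Thus (6) holds for this rule as well. However, $\tilde r$ depends on the sign of $r$, so continuity can fail. Lemma 1(i) and Proposition 1 need only Borel measurability of $\varphi$, provided that the minimizer exists. Hence (7) holds for every fixed point of this rule, for any Borel choice of signs.

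### 5.2 Solution-Dependent Versus Data-Dependent Steering

Theorems 1 and 2 and Proposition 2 give the following comparison within a single model.

**Corollary 1** *Let $2<s\le3$ and $0<\gamma<\kappa$, and consider the model (1) with the constraint sets (29). Tune the solution-dependent estimator as in Assumption 1. Tune the data-dependent estimator in any deterministic way allowed by Proposition 2(ii). Then, for small $\varepsilon$, the worst-case risk of the latter over $\mathcal F$ exceeds that of the former by a factor of at least $\varepsilon^{-c}$, where $c=c(s,\gamma)>0$.*

For $s=3$ the bounds read as follows, up to logarithmic factors.

| Constraint sets steered by | Smoothing scale | Worst-case risk |
|---|---|---|
| the solution | $\varepsilon^{1/2}$ | $\varepsilon^{3/2}$ (minimax) |
| the data | at least $\varepsilon^{1/2}$ | at least $\varepsilon^{3/2-1/21}$ |
| the data | at least $\varepsilon$ | at least $\varepsilon^{3/2-1/42}$ |

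We do not claim that the last two exponents are sharp.

## 6 Conclusion

For periodic, piecewise constant images with separated $C^s$ edges, $2\le s\le3$, all solutions of the suitably tuned QVI with rectangular constraint sets are minimax optimal up to a logarithm. The fixed point iteration reaches this accuracy because it reduces the error measure (8), whether or not the iterates converge. For $s>2$, stable steering by smoothed data, in the sense of Assumption 2, cannot match this rate.

The results are asymptotic, and the parameters depend on $\varepsilon$, $s$ and $M$. They do not cover corners, junctions, smoothly varying intensities, finite difference regularizers or the spatio-temporal model of [15]. Theorem 2 also leaves open whether the two kinds of adaptivity can be separated at $s=2$.

## A Appendix

### A.1 Noise Estimates

*Proof of Lemma 2* We use a multiscale argument of the usual Haar type, with elongated cells.

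Let $Q_0=(0,1)^2$. For each curve of $\Gamma$, with length $l$ and arc length parametrization $\mathsf c$, define the chart

$$\Psi(y):=\mathsf c(ly_1)+d_0(2y_2-1)\,n(\mathsf c(ly_1)),\qquad y\in Q_0.$$

It is a $C^1$ diffeomorphism onto a component of $U$ with one segment removed. Both $D\Psi$ and its inverse are bounded by $C$, and $\partial_1\Psi$ is parallel to $n^\perp$. We also use the identity chart $Q_0\to\Omega$. For each chart, put $\zeta:=(\xi\circ\Psi)|\det D\Psi|$.

For a rectangle $P\subset Q_0$, the integral $\int_P\zeta=\langle\xi,1_{\Psi(P)}\rangle$ is a centered Gaussian variable with variance at most $C\varepsilon^2|P|$. Let $j_*:=\lceil(M+1)L/\log2\rceil$. There are at most $\varepsilon^{-C}$ pixels, and at most $\varepsilon^{-C}$ dyadic rectangles with both sides at least $2^{-2j_*}$. By a union bound, with probability at least $1-h^4$,

$$\|\zeta\|_\infty\le\varepsilon^{-M},\qquad\Big|\int_P\zeta\Big|\le C\varepsilon\sqrt{L|P|}\tag{30}$$

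for all charts and all these rectangles.

Fix an integer $0\le k\le j_*$. Let $\mathsf E_j$ denote averaging over the dyadic rectangles of size $2^{-j}\times2^{-j-k}$. For $W\in BV(Q_0)$ put $[W]:=|D_1W|(Q_0)+2^{-k}|D_2W|(Q_0)$. For $j\le j_*$, (30) and Poincaré's inequality on rectangles give

$$\|\mathsf E_j\zeta\|_\infty\le C\varepsilon\sqrt L\,2^{j+k/2},\qquad\|W-\mathsf E_jW\|_1\le2^{-j}[W].$$

We insert these bounds into the identity

$$\int\zeta W=\int(\mathsf E_0\zeta)W+\sum_{j<j_*}\int(\mathsf E_{j+1}\zeta)(W-\mathsf E_jW)+\int\zeta\,(W-\mathsf E_{j_*}W)$$

and obtain

$$\Big|\int\zeta W\Big|\le C\varepsilon L^{3/2}\,2^{k/2}\big(\|W\|_1+[W]\big).\tag{31}$$

The identity chart with $k=0$ gives (11).

For (12), apply (31) to $(1-\chi)w$ in the identity chart with $k=0$, and to $(\chi w)\circ\Psi$ in the other charts with general $k$. In the latter charts, $\chi\circ\Psi$ depends only on $y_2$. Hence

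$$|\langle\xi,w\rangle|\le C\varepsilon L^{3/2}\Big[2^{k/2}\Big(\int|T\cdot Dw|+\|w\|_1\Big)+\int\big(2^{-k/2}\chi+1-\chi\big)\,d|Dw|\Big].$$

Take $C_0\ge\max\{1,\sqrt2\,C\}$, and choose $k$ with $2^{k/2}\le b/\tau<2^{(k+1)/2}$. Then $0\le k\le j_*$, and (12) follows. $\square$

### A.2 Orientation Error of the Structure Tensor

*Proof of Lemma 3* We write

$$\nabla^\sigma w:=\sigma\nabla w_\sigma,\qquad\Lambda(x):=\sigma^{-2}\exp(-|x|/\sigma),\qquad\|W\|_x:=(K_\rho*|W|^2)(x)^{1/2}.$$

*Step 1: Two kernel estimates.* We have

$$K_\sigma(y-z)+\sigma|\nabla K_\sigma(y-z)|\le C\Lambda(y-z)\le C\exp(|x-y|/\sigma)\,\Lambda(x-z).$$

Moreover, $\|\exp(|x-\cdot|/\sigma)\|_x\le C$, because $\rho\le M\sigma$. Hence

$$\|\nabla^\sigma w\|_x\le C(\Lambda*|w|)(x).\tag{32}$$

In particular, for functions $w,w'$ on $\mathbb R^2$ that are bounded by $M$,

$$|J(w)-J(w')|(x)\le C(\Lambda*|w-w'|)(x).\tag{33}$$

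For bounded $w\in BV$ we use a commutator identity, as in [8]:

$$T(x)\cdot\nabla w_\sigma(y)=\int K_\sigma(y-z)\,T(z)\cdot dDw(z)-\int w(z)\operatorname{div}_z\big[K_\sigma(y-z)(T(x)-T(z))\big]\,dz.$$

Since $T$ is Lipschitz, the last integral is bounded by $C\|w\|_\infty(1+|x-y|/\sigma)$. Thus

$$\|T(x)\cdot\nabla^\sigma w\|_x\le C\sigma\,(\Lambda*|T\cdot Dw|)(x)+C\sigma\|w\|_\infty.\tag{34}$$

In particular, $\|\nabla^\sigma u^*\|_x\le C$ and $\|T(x)\cdot\nabla^\sigma u^*\|_x\le C\sigma$.

*Step 2: The true image.* We show that

$$|J(u^*)T|\le C\sigma^{s-1}\ \text{ on }U,\qquad\operatorname{coh}J(u^*)\ge\frac1{11M^3}-C\sigma\ \text{ on }\Gamma.\tag{35}$$

By Definition 1, there is a constant $d_1\in(0,d_0/2]$ with the following property. In tangent and normal coordinates centered at any point of $\Gamma$, the set $\Gamma\cap[-2d_1,2d_1]^2$ is a graph $z_2=\psi(z_1)$ with

$$|\psi(z_1)|\le Cz_1^2,\qquad|\psi(z_1)-\psi(-z_1)|\le C|z_1|^s.\tag{36}$$

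The second bound holds because the quadratic Taylor term is even.

If $\operatorname{dist}(x,\Gamma)>d_1$, then (32) applied to $u^*-u^*(x)$ gives $|J(u^*)(x)|\le C\exp(-c/\sigma)$.

Otherwise $\chi(x)\ge\frac12$, and (34) gives $n^\perp\cdot J(u^*)n^\perp\le C\sigma^2$ at $x$. Let $O$ be the reflection in the normal line through $x$. The kernels are radial, so replacing $u^*$ by $u^*\circ O$ reverses the sign of $n\cdot J(u^*)n^\perp$ at $x$. By (33) and (36),

$$|n\cdot J(u^*)n^\perp|(x)\le C\int_{\mathbb R}\sigma^{-2}\exp(-|z_1|/\sigma)\,|z_1|^s\,dz_1+C\exp(-c/\sigma)\le C\sigma^{s-1}.$$

As $s\le3$, the first part of (35) follows.

For $x\in\Gamma$, let $u^0$ be the step function that jumps across the tangent line at $x$, with the same two values as $u^*$ near $x$. By (33) and (36), $|J(u^*)-J(u^0)|(x)\le C\sigma$. If $\Delta$ is the jump height, a Gaussian integral gives

$$J(u^0)(x)=\frac{\Delta^2}{2\pi\sqrt{1+2\rho^2/\sigma^2}}\;nn^\top.$$

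The prefactor is at least $1/(11M^3)$, and the coherence is Lipschitz in $J$. This proves the second part of (35).

*Step 3: Perturbation.* By (8), we can write $w:=v-u^*=w_1+w_2$ with $\|w_2\|_\infty\le\sigma$, such that the measure

$$\mu:=|w_1|\,dx+\sigma|T\cdot Dw_2|$$

satisfies $\mu(\Omega)\le2\sigma e(v)$. Let $Z:=\Lambda*\mu$. By (32) and (34),

$$\|\nabla^\sigma w\|_x\le C(Z(x)+\sigma),\qquad\|T(x)\cdot\nabla^\sigma w\|_x\le C(Z(x)+\sigma^2).$$

Let $x\in U$ with $Z(x)\le1$. Then $\|\nabla^\sigma v\|_x\le C$ and

$$|J(v)-J(u^*)|(x)\le C(Z(x)+\sigma).\tag{37}$$

Moreover,

$$\big(J(v)-J(u^*)\big)(x)\,T(x)=K_\rho*\big[(T(x)\cdot\nabla^\sigma w)\nabla^\sigma v+(T(x)\cdot\nabla^\sigma u^*)\nabla^\sigma w\big](x).$$

By the Cauchy–Schwarz inequality, this vector has length at most $C(Z(x)+\sigma^2)$.

Let $g$, $r$ and $\lambda_1$ refer to $J(v)(x)$. Since $g\le C\lambda_1$, we obtain from (35)

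$$g\,|r\cdot T(x)|\le C\,|r\cdot J(v)(x)T(x)|\le C(\sigma^{s-1}+Z(x)).$$

The resulting bound on $g|r\cdot T|$ is trivially true when $Z(x)>1$. For $x\in\Gamma$, (35) and (37) show that $g=1$ whenever $Z(x)\le c$. Hence $1-g\le CZ$ on $\Gamma$.

Now $\omega\le1$ everywhere, and $\omega(x,n)=g|r\cdot T|+1-g$ on $\Gamma$. On $U$ we have

$$|T\cdot\nu|\le1-g+g\big(|r^\perp\cdot\nu|+|r\cdot T|\big)=\omega(x,\nu)+g|r\cdot T|.$$

Therefore (14) holds, for a sufficiently large constant $C_2$, with

$$\vartheta(y):=\min\Big\{1,\ C_2\sigma^{s-1}+C_2\max_{|t|\le d_0}Z(y+tn(y))\Big\}.$$

This function is Lipschitz, because $Z$ and $n$ are.

*Step 4: Proof of (13).* The periodization of $\Lambda$ is at most $C\sigma^{-2}\exp(-|x|/\sigma)$, where distances are now taken on the torus. Thus $Z\le C\mu(\Omega)/\sigma^2$, which gives the bound on $\vartheta_{\max}$.

Fix $z\in\Omega$. Among the normal segments $\{y+tn(y):|t|\le d_0\}$, let the one with foot $y_0$ be closest to $z$. The nearest point map is Lipschitz on $\overline U$, so the segment with foot $y$ has distance at least $c|y-y_0|$ from $z$. Also, the length of $\Gamma$ inside any ball of radius $t$ is at most $Ct$. It follows that

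$$\int_\Gamma\max_{|t|\le d_0}\sigma^{-2}\exp\big(-|y+tn(y)-z|/\sigma\big)\,dy\le\frac C\sigma.$$

Integrating with respect to $\mu$ gives $\int_\Gamma\vartheta\le C\sigma^{s-1}+C\mu(\Omega)/\sigma\le Ce(v)$. $\square$
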